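# Regret as a Posterior Density: Short Proofs of Risk and Regret Bounds for Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Huggins and Tenenbaum (2015) base their analysis of hierarchical priors on two main results. One bounds the log-loss regret of the Bayesian learner under an arbitrary prior. The other turns a regret bound into a risk bound for any bounded loss. We give short, self-contained proofs of both at full strength. Our starting point is that regret, as a function of the comparator, is the log-density of the posterior relative to the prior. The regret theorem then follows from one application of Jensen's inequality, with no variational lemma or Taylor expansion. The risk theorem follows from a pointwise comparison of the posterior with the prior, with no PAC-Bayesian theorem or Kullback–Leibler (KL) divergence.

## 1 Introduction

A Bayesian learner can be judged in two ways without assuming that its model is correct. In the online setting, its cumulative loss is compared with that of a fixed parameter. In the batch setting, its loss on the sample is compared with its loss on fresh data.

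Huggins and Tenenbaum (2015), hereafter HT, use both criteria to study hierarchical priors. Their *Bayesian regret meta-theorem* is proved in two stages. A cited variational inequality compares the learner with a randomized predictor, and a Taylor expansion compares that predictor with its mean. Their *risk theorem* also has two stages. A cited PAC-Bayesian theorem (Audibert and Bousquet, 2007) bounds the generalization gap by a KL divergence, which is then computed and compared with the regret. Each proof passes through a quantity that is absent from its conclusion. This raises two questions:

- **Q1.** Can the regret be bounded without first bounding the loss of a randomized predictor?
- **Q2.** Can a regret bound control the risk without passing through a KL divergence?

The variational argument comes from Kakade and Ng (2004); see also Banerjee (2006). It remains the standard route, and is used by Shamir (2020), Di Gennaro et al. (2026), and Aggarwal (2026). For the risk theorem, the shortest complete argument we can assemble from earlier work joins HT's KL calculation to a derivation such as that of Hellström and Durisi (2020). The online-to-PAC conversions of Lugosi and Neu (2023) concern a different regret, incurred in an auxiliary game.

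The ingredients of our proofs are classical. The identity between regret and log-density is Bayes' rule, and appears explicitly in Shamir (2020, Appendix A). Maurer (2025) works directly with the log-density of a Gibbs posterior to bound the error of a single draw. Transferring concentration through a density ratio is the idea behind max-information (Dwork et al., 2015) and, with moments in place of a supremum, Rényi PAC-Bayesian bounds (Bégin et al., 2016). Integrating an exponential inequality against a Gaussian weight is the method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004). Making a function convex by adding a quadratic is a standard device. Our contribution is to combine these ingredients so that the intermediate stages disappear.

We answer both questions affirmatively. For Q1, we merge the two stages of the Kakade–Ng argument into a single inequality. This is a streamlining of that argument. For Q2, we change the argument: a regret bound at the empirical risk minimizer bounds the posterior density everywhere, so the entropy inequality is unnecessary. Complete proofs are in the Appendices.

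## 2 Bayesian Online Learning

Let $P_0$ be any prior distribution on $\Theta\subseteq\mathbb R^n$, and let $p(y\mid x,\theta)$ be a likelihood. For data $Z_t=((x_1,y_1),\dots,(x_t,y_t))$, put
$$
L_\theta(Z_t)=-\sum_{s=1}^t\ln p(y_s\mid x_s,\theta),\qquad m_t=\mathbb E_{P_0}\big[e^{-L_\theta(Z_t)}\big].
$$
The posterior $P_t$ has density $e^{-L_\theta(Z_t)}/m_t$ relative to $P_0$. As its definition requires, we take $0<m_t<\infty$. All functions are assumed measurable.

In round $t$ the Bayesian learner predicts with the mixture $\mathbb E_{P_{t-1}}[p(\cdot\mid x_t,\theta)]$. Its cumulative loss and its regret against $\theta$ are
$$
L_{Bayes}(Z_T)=-\sum_{t=1}^T\ln \mathbb E_{P_{t-1}}[p(y_t\mid x_t,\theta)],\qquad
\mathcal R(\theta)=L_{Bayes}(Z_T)-L_\theta(Z_T).
$$
A *regret bound* is an inequality
$$
\mathcal R(\theta)\le B(\theta)+C(T)\qquad\text{for all }\theta\in\Theta. \tag{1}
$$
We need only one property of the learner.

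**Proposition 2.1 (Bayes' rule).** *The posterior satisfies $dP_T/dP_0=e^{\mathcal R}$. In particular, $\mathbb E_{P_0}[e^{\mathcal R}]=1$.*

A generalized linear model (GLM) has $-\ln p(y\mid x,\theta)=f_y(\theta\cdot x)$ for functions $f_y:\mathbb R\to\mathbb R$. This formula defines $\mathcal R$ on all of $\mathbb R^n$. HT's assumptions are
$$
|f_y''(z)|\le c\quad\text{for all }y,z, \tag{A1}
$$
$$
\|x_t\|_2\le 1\quad\text{for all }t. \tag{A2}
$$
We write $\|\cdot\|$ for the spectral norm.

**Theorem 2.2 (Bayesian regret meta-theorem; HT, Section 2).** *Under (A1) and (A2), every distribution $Q$ with mean $\theta^*$ satisfies*
$$
\mathcal R(\theta^*)\le \frac{Tc}{2}\,\big\|\mathrm{Var}_Q[\theta]\big\|+\mathrm{KL}(Q\,\|\,P_0).
$$

HT let $Q$ range over a parametric family, and the statement above covers each member. When the coordinates are uncorrelated under $Q$, the covariance is diagonal, so its norm is $\max_i\mathrm{Var}_Q[\theta_i]$.

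The idea of the proof is that $\mathcal R$ becomes convex once we add
$$
h(\theta)=\frac c2\sum_{t=1}^T\big((\theta-\theta^*)\cdot x_t\big)^2 .
$$
One application of Jensen's inequality then turns the normalization $\mathbb E_{P_0}[e^{\mathcal R}]=1$ into
$$
\mathcal R(\theta^*)\le \mathbb E_Q[h]+\mathrm{KL}(Q\,\|\,P_0). \tag{2}
$$
For comparison, the case $T=0$ of the theorem says that $\mathrm{KL}(Q\,\|\,P_0)\ge0$, and the usual proof of that fact already takes one application of Jensen's inequality.

### 2.1 Beyond GLMs

The same proof handles HT's larger class of likelihoods, which includes multi-class logistic regression. The parameter is now $\theta=(\xi,\psi)$, viewed as a vector, with $\xi\in\mathbb R^{n'\times n}$ and $\psi\in\mathbb R^{n''}$. The loss is $-\ln p(y\mid x,\theta)=f_y(\xi x,\psi)$, and the Hessian of $f_y:\mathbb R^{n'+n''}\to\mathbb R$ satisfies
$$
\|f_y''(z)\|\le c\quad\text{for all }y,z. \tag{A1$'$}
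$$

**Theorem 2.3 (Generalized meta-theorem; HT, Section 2.1).** *Under (A1′) and (A2), every distribution $Q$ with mean $\theta^*$ satisfies*
$$
\mathcal R(\theta^*)\le \frac{Tc(n'+n'')}{2}\,\big\|\mathrm{Var}_Q[\theta]\big\|+\mathrm{KL}(Q\,\|\,P_0).
$$

## 3 Risk Bounds

We now allow any likelihood and drop (A1) and (A2). Suppose the $T\ge1$ examples are drawn independently from a distribution $\mathcal D$. Let $\ell_\theta(x,y)\in[0,1]$ be any loss assigned to the prediction $p(\cdot\mid x,\theta)$ when the outcome is $y$. The predictor that draws its parameter from $Q$ has risk and empirical risk
$$
\mathcal L(Q)=\mathbb E_{\theta\sim Q}\,\mathbb E_{\mathcal D}[\ell_\theta],\qquad
\hat{\mathcal L}(Q,Z_T)=\frac1T\sum_{t=1}^T\mathbb E_{\theta\sim Q}[\ell_\theta(x_t,y_t)].
$$

**Theorem 3.1 (From regret to risk; HT, Section 3).** *Suppose (1) holds, and let $\hat\theta$ minimize $L_\theta(Z_T)$ over $\Theta$. Fix $\kappa>1/2$ and $\delta\in(0,1)$, and put $\kappa'=2\kappa/(2\kappa-1)$. For every $\mathcal D$, with probability at least $1-\delta$,*
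$$
\big|\mathcal L(P_T)-\hat{\mathcal L}(P_T,Z_T)\big|
\le\sqrt{\frac{\kappa}{T}\left(B(\hat\theta)+C(T)+\ln\frac{\kappa'}{\delta}\right)}.
$$

The minimizer of the loss is the maximizer of the regret. With $\rho=B(\hat\theta)+C(T)$, we therefore have $\mathcal R(\theta)\le\mathcal R(\hat\theta)\le\rho$ throughout $\Theta$. By Proposition 2.1,
$$
P_T\le e^{\rho}P_0\qquad\text{as measures.} \tag{3}
$$
Thus the posterior average of any nonnegative function is at most $e^\rho$ times its prior average. The prior does not depend on the sample, so it remains only to use concentration for a fixed parameter.

The proof gives the slightly better constant $\sqrt{\kappa'}$ in place of $\kappa'$. The sub-Gaussian moment bound used by Hellström and Durisi (2020) would give the same improvement.

## 4 Applications

In two applications, HT appeal to their proofs rather than to the statements of their theorems. We check that the new proofs serve there too.

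### 4.1 Sharing Statistical Strength

Suppose $\theta$ has one block for each of $K$ sources. Each input is supported on one block, and $T^{(k)}$ inputs come from source $k$. If block $k$ has covariance $\phi_k^2I$ under $Q$, then (A2) gives
$$
\mathbb E_Q[h]\le\frac c2\sum_{k=1}^K T^{(k)}\phi_k^2 .
$$
Hence (2) supplies the source-by-source error term that HT extract from their Taylor expansion.

### 4.2 Feature Selection

For spike-and-slab priors, HT remark that $\hat\theta$ may be replaced in Theorem 3.1 by any $\tilde\theta$ with $L_{\tilde\theta}(Z_T)<\mathbb E_{P_T}[L_\theta(Z_T)]$. The domination (3) can fail for such a comparator. Appendix B.1 recovers the remark by altering one line of the proof. That line is the usual change of measure, and we claim no simplification for it.

## 5 Conclusion

Both main theorems of HT follow from elementary properties of the density $e^{\mathcal R}$. It integrates to one and is log-convex up to a Gaussian factor, which gives the regret theorem. It peaks at the empirical risk minimizer, which gives the risk theorem.

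## A Proofs of the Regret Bounds

*Proof of Proposition 2.1.* The learner's loss in round $t$ is $-\ln(m_t/m_{t-1})$, and $m_0=1$. Hence $L_{Bayes}(Z_T)=-\ln m_T$, and $e^{\mathcal R(\theta)}=e^{-L_\theta(Z_T)}/m_T$. ∎

*Proof of Theorem 2.3.* Let $z_t(\theta)=(\xi x_t,\psi)$, which is linear in $\theta$, and put
$$
h(\theta)=\frac c2\sum_{t=1}^T\|z_t(\theta)-z_t(\theta^*)\|_2^2 .
$$
Each of the $n'+n''$ coordinates of $z_t(\theta)$ has the form $a\cdot\theta$ with $\|a\|_2\le1$, so its variance under $Q$ is at most $\|\mathrm{Var}_Q[\theta]\|$. Thus $\mathbb E_Q[h]$ is at most the first term of the claimed bound, and it suffices to prove (2). We may assume the right side of (2) is finite. Then $q=dQ/dP_0$ exists, and $h$ and $\ln q$ are $Q$-integrable.

Since $cI-f_y''\succeq0$, the function $\mathcal R+h$ is convex. Hence so is $(\theta,u)\mapsto e^{\mathcal R(\theta)+h(\theta)-u}$. Apply Jensen's inequality to this function with $\theta\sim Q$ and $u=h(\theta)+\ln q(\theta)$. As $h(\theta^*)=0$, we obtain
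$$
e^{\mathcal R(\theta^*)-\mathbb E_Q[h]-\mathrm{KL}(Q\|P_0)}
\;\le\;\mathbb E_Q\!\left[\frac{e^{\mathcal R}}{q}\right]
\;=\;\int_{\{q>0\}}e^{\mathcal R}\,dP_0\;\le\;1 .
$$
This is (2). ∎

*Proof of Theorem 2.2.* A GLM is the case $n'=1$, $n''=0$. ∎

## B Proof of Theorem 3.1

We use Hoeffding's (1963) lemma: if $V\in[0,1]$, then $\mathbb E[e^{s(\mathbb EV-V)}]\le e^{s^2/8}$ for all real $s$. Indeed, the logarithm of the left side and its derivative vanish at $s=0$. Its second derivative is the variance of $V$ under a reweighted distribution on $[0,1]$, so it is at most $1/4$.

Define the scaled generalization gaps
$$
G_\theta=\frac{2}{\sqrt T}\sum_{t=1}^T\big(\mathbb E_{\mathcal D}[\ell_\theta]-\ell_\theta(x_t,y_t)\big),\qquad
G=\mathbb E_{P_T}[G_\theta]=2\sqrt T\,\big(\mathcal L(P_T)-\hat{\mathcal L}(P_T,Z_T)\big).
$$
For every real $\lambda$, Jensen's inequality and (3) give
$$
e^{\lambda G-\rho}\le e^{-\rho}\,\mathbb E_{P_T}[e^{\lambda G_\theta}]\le\mathbb E_{P_0}[e^{\lambda G_\theta}]. \tag{B.1}
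$$
Take the expectation $\mathbb E$ over the sample and exchange it with $\mathbb E_{P_0}$. All integrands here and below are nonnegative, so such exchanges are valid. Independence and Hoeffding's lemma with $s=2\lambda/\sqrt T$ yield
$$
\mathbb E\big[e^{\lambda G-\rho}\big]\le e^{\lambda^2/2}.
$$
Multiply by $e^{-\kappa\lambda^2}$ and integrate over $\lambda\in\mathbb R$. Since $\int e^{b\lambda-a\lambda^2}d\lambda=\sqrt{\pi/a}\,e^{b^2/(4a)}$ for $a>0$,
$$
\mathbb E\big[e^{G^2/(4\kappa)-\rho}\big]\le\sqrt{\frac{\kappa}{\kappa-1/2}}=\sqrt{\kappa'}.
$$
By Markov's inequality, with probability at least $1-\delta$,
$$
\frac T\kappa\big(\mathcal L(P_T)-\hat{\mathcal L}(P_T,Z_T)\big)^2=\frac{G^2}{4\kappa}\le\rho+\ln\frac{\sqrt{\kappa'}}{\delta}.
$$
The theorem follows because $\kappa'>1$. ∎

### B.1 Other Comparators

Let $\tilde\theta\in\Theta$ be chosen from the sample so that $L_{\tilde\theta}(Z_T)\le\mathbb E_{P_T}[L_\theta(Z_T)]$, and put $\rho=B(\tilde\theta)+C(T)$. The mean $\mathbb E_{P_T}[\mathcal R]=\mathbb E_{P_0}[\mathcal Re^{\mathcal R}]$ is well defined and bounded below, since $re^r\ge-1/e$. By (1), it is at most $\mathcal R(\tilde\theta)\le\rho$. Jensen's inequality and Proposition 2.1 therefore give
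$$
e^{\lambda G-\rho}\le\mathbb E_{P_T}\big[e^{\lambda G_\theta-\mathcal R(\theta)}\big]\le\mathbb E_{P_0}[e^{\lambda G_\theta}].
$$
This replaces (B.1), and the rest of the proof is unchanged. ∎
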